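# Lower bounds for algebraic strongest postconditions in polynomial ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest algebraic postcondition of a system of polynomial ordinary differential equations (ODEs) is the smallest algebraic variety containing every trajectory that starts in a given precondition. Boreale's POST algorithm computes it relative to a polynomial template. We ask what it costs to drop the template. We prove that deciding whether the origin belongs to the strongest postcondition is NEXP-hard when the number of variables is part of the input. This holds even if the vector field is quadratic, the precondition is a single point, and all coefficients and coordinates are integers bounded by an absolute constant. An unconditional time lower bound $2^{L^c}$ follows, where $L$ is the input length and $c>0$. For one fixed quadratic vector field, with the initial point given in binary, the question is NP-hard. We also exhibit, for every even $N\ge4$, a quadratic system in $N$ variables on which POST needs templates of degree at least $3^{2^{N/2-1}}$. The hardness proofs use multiplication by $n$ on elliptic curves, whose limits at a nodal cubic encode integers. Whether the question is decidable remains open.

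**Keywords**: Ordinary differential equations, postconditions, invariants, Zariski closure, lower bounds, elliptic functions.

## 1 Introduction

Polynomial conservation laws are a standard means of proving that a continuous or hybrid system is safe. Given a polynomial vector field and a set $\psi$ of initial states, the polynomials that vanish along all trajectories from $\psi$ form an ideal $I_\psi$. Its zero set $\phi_\psi$ is the *strongest algebraic postcondition* of $\psi$. It captures everything that polynomial equations can say about the reachable states.

Boreale [2] gave an algorithm, POST, that computes the part of $I_\psi$ fitting a given template. He showed that a complete template of high enough degree recovers all of $I_\psi$. He left open how high this degree must be, and how $I_\psi$ could be computed. The natural improvement would be an algorithm that needs no template. We show that any such algorithm is slow, even when asked for a single bit of information about $\phi_\psi$.

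All our results concern quadratic vector fields and preconditions consisting of one point.

1. For every even $N\ge4$ there is a system in $N$ variables, with coefficients 1 and 9, on which POST needs degree at least $3^{2^{N/2-1}}$ to exclude a certain point (Theorem 1).
2. Deciding whether $0\in\phi_\psi$ is NEXP-hard, even when all coefficients and coordinates are bounded integers. Here the number of variables is part of the input (Theorem 2).
3. For one fixed vector field, with the initial point given in binary, deciding whether $0\in\phi_\psi$ is NP-hard (Theorem 3).

The second result is the main one. A degree bound says only that the output is long in the usual notation, and the invariant behind Theorem 1 is a binomial with a very short description. Theorem 2 applies to every representation and every algorithm. To our knowledge, it gives the first unconditional superpolynomial lower bound for a decision problem about $\phi_\psi$. By contrast, the same question for the closure of the image of a polynomial map is in PSPACE [8], and even in the counting hierarchy [1].

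The obstacle to a hardness proof is that Zariski closure forgets discrete information. For example, the closure of the curve $(t,\sin\pi t)$ is the whole plane, and the integers leave no trace in it. We need functions that solve a small differential system and yet are *algebraic*, of enormous degree. Multiplication by $n$ on a varying elliptic curve provides them. Its differential system contains $n$ only as a coefficient. When the curve degenerates in a prescribed way, one of its components can accumulate only at odd integers, and every odd integer of absolute value less than $n$ occurs. A Zariski closure contains all these limits, so it can search for integer solutions of polynomial equations.

**Structure of the paper.** Section 2 fixes notation. Section 3 states the decision problem and proves the degree bound. Section 4 describes the elliptic construction, and Section 5 derives the hardness results. Section 6 discusses their scope, and Section 7 reviews related work. Technical proofs are in Appendices A and B.

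## 2 Preliminaries

**Polynomial ODEs.** Let $F$ be a polynomial vector field on $\mathbb R^N$, with Lie derivative $\mathcal L_F$. We call $F$ *quadratic* if its degree is at most 2. The solution of $\dot{\mathbf x}=F(\mathbf x)$ with $\mathbf x(0)=v$ is written $\mathbf x(t;v)$.

For an analytic curve $\gamma$ in $\mathbb R^r$ defined near $t=0$, let $\mathrm Z(\gamma)$ be the common zero set of the real polynomials vanishing identically on $\gamma$. It depends only on the germ of $\gamma$. It does not change if $\gamma(t)$ is replaced by $\gamma(\theta(t))$, with $\theta$ analytic and nonconstant and $\theta(0)=0$. For the precondition $\{v\}$ we write
$$I_v=\{p\in\mathbb R[\mathbf x]: p(\mathbf x(t;v))\equiv0\},\qquad \phi_v=\mathrm Z(\mathbf x(\cdot\,;v)).$$
The elements of $I_v$ are the *polynomial invariants* for $v$.

**The POST algorithm.** An ideal is *invariant* if it is closed under $\mathcal L_F$, as $I_v$ is. On the precondition $\{v\}$ and the complete template of degree $k$, POST returns the invariants of degree at most $k$, together with the smallest invariant ideal $J_k$ containing them. One has $J_k\subseteq I_v$, with equality for large $k$ [2, Theorem 1 and Corollary 1]. We write $\mathbf V(J_k)$ for the zero set of $J_k$.

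**Algebraic geometry.** The image of a regular map between complex varieties is constructible. Its Zariski closure therefore equals its Euclidean closure [19, I.8 and I.10].

**Elliptic functions.** We use the Weierstrass functions $\sigma$, $\zeta=\sigma'/\sigma$ and $\wp=-\zeta'$ of a lattice $\Lambda$ with invariants $g_2,g_3$; see [13, 22]. They satisfy $\wp'^2=4\wp^3-g_2\wp-g_3$ and $\wp''=6\wp^2-g_2/2$. For odd $n$, the division polynomial
$$\Psi_n=\sigma(nz)/\sigma(z)^{n^2}$$
is a polynomial in $\wp(z),g_2,g_3$ with rational coefficients. For $z\notin\Lambda$ it vanishes exactly when $nz\in\Lambda$. As a function of $(z,g_2,g_3)$, $\sigma$ satisfies Weierstrass's equation [23]:
$$2Q\sigma=\sigma''+\tfrac1{12}g_2z^2\sigma,\qquad\text{where } Q=6g_3\,\partial_{g_2}+\tfrac13g_2^2\,\partial_{g_3}. \tag{1}$$

## 3 Membership and the degree of templates

We study the simplest question one can ask about a postcondition.

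**Problem 1 (membership).** Given a polynomial vector field $F$ with rational coefficients and points $v,w\in\mathbb Q^N$, decide whether $w\in\phi_v$.

Polynomials are given as lists of terms, and numbers are in binary. The answer is negative exactly when some polynomial invariant for $v$ is nonzero at $w$. Equivalently, $w\notin\mathbf V(J_k)$ for some $k$. So Problem 1 asks whether POST fails, for every template, to prove that $w$ is unreachable from $v$.

**Example 1.** For a positive integer $n$, the trajectory of $\dot x=x,\ \dot y=ny$ from $(1,1)$ lies on the curve $y=x^n$, and on no curve of smaller degree.

Here the large degree comes from a large coefficient. The next lemma produces such a coefficient from small ones.

**Lemma 1 (two clocks).** Let $s\ge1$ and $n=3^{2^s}$. Consider the system
$$\dot a_1=1,\quad \dot b_1=9,\qquad \dot a_{i+1}=a_i^2,\quad \dot b_{i+1}=b_i^2\quad(1\le i<s), \tag{2}$$
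with all initial values 0. Its solution is polynomial in $t$ and satisfies $b_s=na_s$. Moreover, $\theta(t)=\int_0^ta_s$ is a positive multiple of $t^{2^s}$.

*Proof.* By induction, $a_i$ is a positive multiple of $t^{2^i-1}$ and $b_i=3^{2^i}a_i$. ∎

**Theorem 1 (degree of templates).** Add to (2) the equations $\dot x=a_sx$ and $\dot y=b_sy$, so that $N=2s+2$. Let $v=(0,\dots,0,1,1)$ and $w=(0,\dots,0,1,2)$. Then $w\notin\phi_v$, but $w\in\mathbf V(J_k)$ for every $k<3^{2^{N/2-1}}$. In particular, $J_k\ne I_v$ for these $k$.

*Proof.* From $v$ we have $x=e^\theta$ and $y=e^{n\theta}$. So $y-x^n$ is an invariant, and it is nonzero at $w$.

Let $p=\sum p_{ij}(\mathbf a,\mathbf b)x^iy^j\in I_v$ have degree less than $n$. The exponents $i+nj$ are distinct, since $i<n$, and $e^\theta$ is transcendental over $\mathbb R(t)$. Hence every $p_{ij}(\mathbf a(t),\mathbf b(t))$ is identically zero, and so $p\in I_w$. As $I_w$ is an invariant ideal, $J_k\subseteq I_w$ for $k<n$. ∎

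## 4 Integers in a Zariski closure

**Multiplication by $n$.** Fix an odd integer $n\ge3$. To a point $\mathbf p=(x,y,g)\in\mathbb C^3$ we attach
$$g_2=g,\qquad g_3=4x^3-gx-y^2,\qquad \Delta=g_2^3-27g_3^2 .$$
If $\Delta\neq0$, there is a unique lattice $\Lambda$ with these invariants. There is also a unique $z$ modulo $\Lambda$ with $\wp(z)=x$ and $\wp'(z)=y$. On the set $U_n=\{\Delta\Psi_n\ne0\}\subseteq\mathbb C^3$, define
$$R_n(\mathbf p)=(X,Y,H)=\big(\wp(nz),\ \wp'(nz),\ \zeta(nz)-n\zeta(z)\big).$$
Differentiation in $z$ acts as $D=y\,\partial_x+(6x^2-g/2)\,\partial_y$, and
$$H=\frac{D\Psi_n}{n\Psi_n},\qquad X=x-\frac{DH}n,\qquad Y=\frac{DX}n .$$
So the components of $R_n$ lie in $\mathbb Q[x,y,g,1/\Psi_n]$.

We need two properties of this rational map, both proved in Appendix A. The first is that it solves a small differential system, with an initial condition that does not depend on $n$. For $\mathbf r=(X,Y,H)$, put
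$$A(\mathbf p)=\begin{pmatrix}2x&y&2x^2-g/3\\ 3y&6x^2-g/2&3xy\\ 4g&0&6g_3\end{pmatrix},$$
$$B_n(\mathbf p,\mathbf r)=\begin{pmatrix}2X&nY&HY+2X^2-g/3\\ 3Y&n(6X^2-g/2)&H(6X^2-g/2)+3XY\\ H&n(x-X)&-HX-Y/2+ny/2\end{pmatrix}.$$
The matrix $B_n$ is affine in $n$.

**Lemma 2 (differential system).** On $U_n$, the Jacobian matrix of $R_n$ satisfies
$$dR_n(\mathbf p)\,A(\mathbf p)=B_n(\mathbf p,R_n(\mathbf p)).$$
The point $\mathbf p_0=(0,0,1)$ lies in $U_n$, with $R_n(\mathbf p_0)=0$ and $\det A(\mathbf p_0)=-2/3$.

The second property concerns the nodal cubic $y^2=4(x-\frac13)^2(x+\frac23)$. We let the curve tend to this cubic, the point to its node, and the $n$-th multiple of the point to $(-\frac23,0)$. Define $T:U_n\to\mathbb C^4$ by
$$T=\big(x-\tfrac13,\ y,\ g-\tfrac43,\ X+\tfrac23\big).$$

**Lemma 3 (integer limits).**

(a) Every sequence in $U_n$ along which $T\to0$ has a subsequence along which $H$ tends to an odd integer.

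(b) For every odd integer $h$ with $|h|\le n-2$, there is a sequence in $U_n$ along which $T\to0$ and $H\to h$.

**Diophantine equations.** Let $\mathcal E$ be a tuple of $r$ polynomials in $\mathbb Z[\mu_1,\dots,\mu_m]$. Define $\Phi:U_n^m\to\mathbb C^{4m+r}$ by
$$\Phi(\mathbf p_1,\dots,\mathbf p_m)=\Big(T(\mathbf p_1),\dots,T(\mathbf p_m),\ \mathcal E\big(\tfrac{H(\mathbf p_1)-1}2,\dots,\tfrac{H(\mathbf p_m)-1}2\big)\Big). \tag{3}$$
Let $W(\mathcal E,n)$ be the Zariski closure of its image.

**Proposition 1.** If $\mathcal E$ has an integer zero with all $|\mu_i|\le(n-3)/2$, then $0\in W(\mathcal E,n)$. If $\mathcal E$ has no integer zero, then $0\notin W(\mathcal E,n)$.

*Proof.* The map $\Phi$ is regular, so $0\in W(\mathcal E,n)$ exactly when $\Phi\to0$ along some sequence. Given a zero within the stated bound, Lemma 3(b) with $h=2\mu_i+1$ in the $i$-th block yields such a sequence.

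Conversely, given such a sequence, apply Lemma 3(a) to each block in turn. Along a subsequence, every $(H(\mathbf p_i)-1)/2$ tends to an integer $\mu_i$. By continuity, $\mathcal E(\mu_1,\dots,\mu_m)=0$. ∎

## 5 Hardness of membership

We first sweep $W(\mathcal E,n)$ with a single real trajectory. We then arrange that the auxiliary coordinates do not affect membership of the origin.

**A single trajectory.** Let $\theta$ denote time and a prime the derivative in $\theta$. Put $\xi_0=1$ and define entire functions by
$$\xi_j'=\xi_{j-1}\xi_j,\qquad \xi_j(0)=1\qquad(j\ge1). \tag{4}$$

**Lemma 4.** The functions $\theta,\xi_1,\xi_2,\dots$ are algebraically independent over $\mathbb R$.

*Proof.* Let $\theta\to+\infty$. Then $\xi_j\to\infty$ for $j\ge1$, and $\log\xi_1/\log\theta\to\infty$. If $\xi_j/\xi_{j-1}\to\infty$, as holds for $j=1$, l'Hôpital's rule gives $\log\xi_{j+1}/\log\xi_j\to\infty$. Hence also $\xi_{j+1}/\xi_j\to\infty$. By induction, each function outgrows every monomial in its predecessors. In a nonzero polynomial in these functions, one monomial therefore dominates all the others. ∎

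For $1\le i\le m$, let $\mathbf p_i$ abbreviate $(\xi_{3i-2}-1,\ \xi_{3i-1}-1,\ \xi_{3i})$. Introduce variables $\mathbf r_i=(X_i,Y_i,H_i)$ and $\delta_i$, with equations
$$\mathbf r_i'=\delta_i\,B_n(\mathbf p_i,\mathbf r_i)\,\operatorname{adj}A(\mathbf p_i)\;\mathbf p_i',\qquad \delta_i'=-\delta_i^2\,\big(\det A(\mathbf p_i)\big)' \tag{5}$$
and initial values $\mathbf r_i(0)=0$ and $\delta_i(0)=-3/2$. The derivatives on the right are expanded using (4).

Let $\mathbf u$ collect the $7m$ variables $\xi_1,\dots,\xi_{3m},\mathbf r_i,\delta_i$. Equations (4) and (5) form a polynomial system
$$\mathbf u'=G_0(\mathbf u)+n\,G_1(\mathbf u). \tag{6}$$
Neither $G_0$, $G_1$ nor the initial point depends on $n$, and the degree is bounded by an absolute constant. Let $f(\mathbf u)$ be the polynomial map obtained from (3) by writing the variables $X_i,H_i$ in place of $X(\mathbf p_i),H(\mathbf p_i)$.

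**Lemma 5 (sweeping).** The components of the solution $\mathbf u(\theta)$ of (6) lie in $\mathbb R(\xi_1,\dots,\xi_{3m})$. Moreover, $0\in\mathrm Z(f\circ\mathbf u)$ if and only if $0\in W(\mathcal E,n)$.

*Proof.* We have $\mathbf p_i(0)=\mathbf p_0$. By Lemma 2, the functions $\mathbf r_i=R_n(\mathbf p_i)$ and $\delta_i=1/\det A(\mathbf p_i)$ are defined near $\theta=0$, have the right initial values, and satisfy (5). By uniqueness they are the solution. This proves the first claim and gives $f(\mathbf u)=\Phi(\mathbf p_1,\dots,\mathbf p_m)$.

By Lemma 4, a real polynomial $q$ vanishes on $f\circ\mathbf u$ exactly when the rational function $q\circ\Phi$ is zero. Since $\Phi$ has rational coefficients, these polynomials span the ideal of $W(\mathcal E,n)$ over $\mathbb C$. ∎

**Hiding the auxiliary coordinates.** Lemma 5 concerns only the outputs $f(\mathbf u)$, whereas Problem 1 prescribes every coordinate of the target. We do not know the limits of the other coordinates, and some may be infinite. We therefore multiply them all by a new, independent function.

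**Lemma 6 (hiding).** Let $G$ be a vector field, $f$ a polynomial map and $\ell$ a polynomial, all with rational coefficients and degree at most $d$. Let $\mathbf u(t)$ be the trajectory of $G$ from a rational point. Suppose that $\varepsilon(t)=\exp\int_0^t\ell(\mathbf u)$ is transcendental over $\mathbb R(\mathbf u(t))$. Then there are a quadratic vector field $F$ and a rational point $v$ such that
$$0\in\phi_v\iff 0\in\mathrm Z(f\circ\mathbf u).$$
The field $F$ depends only on $G,f,\ell,d$. For fixed $d$, both $F$ and $v$ are computable in polynomial time.

*Proof.* Consider the curve $\gamma=(\varepsilon,\ \varepsilon\mathbf u,\ f(\mathbf u))$, in coordinates $(e,\mathbf z,\mathbf o)$. Projecting onto $\mathbf o$ shows that $0\in\mathrm Z(\gamma)$ implies $0\in\mathrm Z(f\circ\mathbf u)$.

Conversely, assume $0\in\mathrm Z(f\circ\mathbf u)$ and let $q$ vanish on $\gamma$. Then $q(e,\,e\mathbf u(t),\,f(\mathbf u(t)))$ is a polynomial in $e$ over $\mathbb R(\mathbf u(t))$ with root $\varepsilon$. It is therefore the zero polynomial. Setting $e=0$ shows that $q(0,0,\cdot)$ vanishes on $f\circ\mathbf u$, so $q(0)=0$. Thus $0\in\mathrm Z(\gamma)$.

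The curve $\gamma$ solves
$$\dot e=e\,\ell(\mathbf z/e),\qquad \dot{\mathbf z}=\ell(\mathbf z/e)\,\mathbf z+e\,G(\mathbf z/e),\qquad \dot{\mathbf o}=(\mathcal L_Gf)(\mathbf z/e).$$
Multiplying the right-hand sides by $e^{2d}$ gives a polynomial field $\tilde F$ of degree at most $2d+1$. Since $\varepsilon(0)=1$, its trajectory $\tilde\gamma$ from $\gamma(0)$ is a reparametrization of $\gamma$.

Finally, let $\nu$ be the map listing all monomials in $(e,\mathbf z,\mathbf o)$ of degrees $1,\dots,2d+1$. The Lie derivative along $\tilde F$ of such a monomial has degree at most $4d+1$, so it is a quadratic polynomial in the components of $\nu$. This defines a quadratic field $F$ whose trajectory from $v=\nu(\gamma(0))$ is $\nu\circ\tilde\gamma$. The map $q\mapsto q\circ\nu$ sends $I_v$ onto the ideal of $\tilde\gamma$ and preserves constant terms. Hence $0\in\phi_v$ if and only if $0\in\mathrm Z(\gamma)$. For fixed $d$ there are polynomially many monomials. ∎

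**Results.** Call a system of equations *simple* if each equation has one of the forms $\mu_i=1$, $\mu_i+\mu_j=\mu_l$ or $\mu_i\mu_j=\mu_l$. We use the following arithmetic fact, for which we claim no novelty: it is closely related to the NEXP-completeness result of [21]. Appendix B proves the exact form we need.

**Proposition 2.** For every language in NEXP there is a polynomial-time map from words to pairs $(\mathcal E,s)$, with $\mathcal E$ simple and $s\ge2$ in unary, that has the following property. If the word is in the language, $\mathcal E$ has an integer solution with all $|\mu_i|\le2^{2^s}$. Otherwise $\mathcal E$ has no integer solution.

**Theorem 2 (NEXP-hardness).** Problem 1 is NEXP-hard under polynomial-time many-one reductions. This holds even if $F$ is quadratic, $w=0$, and the coefficients of $F$ and the coordinates of $v$ are integers bounded by an absolute constant.

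*Proof.* Take $(\mathcal E,s)$ from Proposition 2 and let $n=3^{2^s}$. Then $(n-3)/2\ge2^{2^s}$. By Proposition 1 and Lemma 5, the word is in the language if and only if $0\in\mathrm Z(f\circ\mathbf u)$.

The number $n$ is too long to write down, so we use the clocks. Let $G$ consist of (2) together with
$$\dot{\mathbf u}=a_s\,G_0(\mathbf u)+b_s\,G_1(\mathbf u).$$
By Lemma 1, the $\mathbf u$-part of its solution is $\mathbf u(\theta(t))$. This change of time does not alter $\mathrm Z(f\circ\mathbf u)$.

Take $\ell=a_s\xi_{3m}$, so that $\varepsilon=\xi_{3m+1}(\theta(t))$. All components of the trajectory of $G$ are algebraic over $\mathbb R(\theta,\xi_1,\dots,\xi_{3m})$, because $\theta$ is a monomial in $t$. By Lemma 4, $\varepsilon$ is transcendental over the field they generate. Lemma 6 applies with an absolute constant $d$ and produces $F$ and $v$ in polynomial time.

It remains to bound the numbers. As $\mathcal E$ is simple, every component of $G$, $f$ and $\ell$ comes from a fixed finite list of polynomials by renaming variables. The initial values also come from a fixed finite set. The construction in Lemma 6 therefore gives coefficients and coordinates in a fixed finite set of rationals. Scaling all coordinates by a suitable constant, and then scaling time, makes them bounded integers. ∎

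**Corollary 1 (unconditional bound).** There is $c>0$ such that neither Problem 1 nor its complement is in $\mathrm{NTIME}(2^{L^c})$, where $L$ is the input length. This holds under the restrictions of Theorem 2.

*Proof.* If the problem were in this class for every $c>0$, then $\mathrm{NEXP}\subseteq\mathrm{NTIME}(2^L)$, contrary to the nondeterministic time hierarchy theorem. If its complement were, then $\mathrm{coNEXP}\subseteq\mathrm{NTIME}(2^L)\subseteq\mathrm{NEXP}$. This forces $\mathrm{coNEXP}=\mathrm{NEXP}$ and gives the same contradiction. ∎

In particular, the existence of a polynomial invariant excluding $w$ cannot always be shown by a certificate of polynomial length that is checkable in polynomial time. This is so however the invariant is encoded.

**Theorem 3 (a fixed vector field).** There is a quadratic vector field $F$ with rational coefficients for which it is NP-hard to decide, given a rational point $v$ in binary, whether $0\in\phi_v$.

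*Proof.* Given positive integers $c_1,c_2,c_3$ in binary, it is NP-complete to decide whether $c_1x^2+c_2y=c_3$ has a solution in positive integers [16], [7, problem AN8]. Substitute $x=1+\mu_1^2+\dots+\mu_4^2$ and $y=1+\mu_5^2+\dots+\mu_8^2$. By the four-square theorem, this gives an equivalent equation $\mathcal E$ in $m=8$ integer unknowns. All its solutions satisfy $|\mu_i|\le c_3$. Put $n=2c_3+3$.

Let $G$ be the system (6), with $n,c_1,c_2,c_3$ added as variables of derivative zero. Regard $f$ as a polynomial in these variables too, and take $\ell=\xi_{24}$. Then $G,f,\ell$ are fixed, and only the initial point depends on the input. By Lemmas 4 and 5, $\varepsilon=\xi_{25}$ satisfies the hypothesis of Lemma 6. Proposition 1 and Lemmas 5 and 6 show that $\mathcal E$ is solvable exactly when $0\in\phi_v$. ∎

## 6 Discussion

**What templates save.** Let $F$ have degree $d$. By Gabrielov's multiplicity estimate [6], a polynomial of degree at most $k$ is an invariant for $v$ as soon as its first $(2Ndk)^{O(N)}$ Lie derivatives vanish at $v$. The invariants of degree at most $k$ can therefore be found by linear algebra, in time $(2Ndk)^{O(N)}$ times a polynomial in the input length.

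Deciding whether one of them excludes $w$ is thus in EXP, even with $k$ in binary. For fixed $F$ it takes time polynomial in $k$ and the input length. Without a template, exponential time is impossible unless EXP = NEXP, by Theorem 2. For the field of Theorem 3, polynomial time is impossible unless P = NP.

**Where the difficulty lies.** One costly step identified in [2] is the computation of the real radical of the precondition. It plays no role here, since our preconditions are explicit rational points. Reachability plays no role either: in our instances the origin is an equilibrium different from $v$, so it is never reached. What is hard is to decide whether a polynomial equation in the given variables can show this.

**Direct and generic preconditions.** Our results concern what [2] calls the direct approach, in which the precondition is handed to POST. The clocks (2) rely on their initial values. We make no claim for the generic approach, in which every initial value is a free parameter.

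## 7 Conclusion, further and related work

Removing the template from POST costs time at least $2^{L^c}$ in the worst case, already for one membership query and one initial point. We have not shown that Problem 1 is decidable, and we have no general upper bound to match Theorem 1.

For programs, Hrushovski, Ouaknine, Pouly and Worrell [9] proved that strongest algebraic invariants are computable with affine updates, and uncomputable with polynomial updates and branching. Müllner, Moosbrugger and Kovács [18] proved Skolem-hardness for single-path polynomial loops. Their reduction uses a variable that becomes zero and stays zero, which an analytic trajectory cannot do. For linear ODEs, and for unguarded linear hybrid automata, the strongest invariants are computable [15].

The closest complexity results concern polynomial maps. Kayal [12] proved that it is NP-hard to decide whether an annihilating polynomial has zero constant term. The general question, whether the origin lies in the closure of the image, is approximate polynomial satisfiability. Guo, Saxena and Sinhababu [8] placed it in PSPACE, and Balaji, Shirmohammadi, Tavenas and Worrell [1] in the counting hierarchy. Problem 1 asks the same question about the solution of an ODE.

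Degree bounds for invariants belong to the Poincaré problem, where Example 1 is classical. Huang, Liu and Zhang [10] recently gave an algorithm for rational first integrals in the plane, with an example whose expanded output has exponential size. Elliptic curves are a known source of algebraic solutions of unbounded degree, as in Picard's solutions of the sixth Painlevé equation [17] and Lins Neto's foliations [14].

The differentiation formulas behind Lemma 2 go back to Weierstrass [23] and to Frobenius and Stickelberger [5]. The expansions behind Lemma 3 are classical, and the passage to a quadratic field in Lemma 6 is standard [3]. What is new is their use to quantify over integers inside the closure of one trajectory.

## Appendix A. Proofs of Section 4

**Proof of Lemma 2.** Regard all functions as functions of $(z,g_2,g_3)$. Equation (1) reads
$$Q\log\sigma=\tfrac12(\zeta^2-\wp)+\tfrac1{24}g_2z^2 .$$
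Differentiating repeatedly in $z$ gives
$$Q\zeta=-\zeta\wp-\tfrac12\wp'+\tfrac1{12}g_2z,\qquad Q\wp=\zeta\wp'+2\wp^2-\tfrac13g_2,\qquad Q\wp'=\zeta\wp''+3\wp\wp'.$$
Consider the derivations
$$D_1=-z\partial_z+4g_2\partial_{g_2}+6g_3\partial_{g_3},\qquad D_2=\partial_z,\qquad D_3=Q-\zeta(z)\,\partial_z .$$
By the chain rule, it suffices to show that $D_i\mathbf p$ and $D_i(X,Y,H)$ are the $i$-th columns of $A$ and $B_n$.

For $D_1$ this is homogeneity: $x,y,g$ have weights $2,3,4$, and $X,Y,H$ have weights $2,3,1$. For $D_2$ it follows from $\zeta'=-\wp$ and $\wp''=6\wp^2-g_2/2$. For $D_3$, note that $Q$ commutes with the substitution $z\mapsto nz$. Hence
$$D_3X=HY+2X^2-\tfrac g3,\qquad D_3Y=H\big(6X^2-\tfrac g2\big)+3XY,$$
$$D_3[\zeta(nz)]=-HX-\tfrac Y2+\tfrac{ngz}{12}.$$
The same formulas with $n=1$ and $H=0$ give $D_3x$, $D_3y$ and $D_3[\zeta(z)]=-y/2+gz/12$. Subtracting, we get $D_3H=-HX-Y/2+ny/2$. Also $D_3g=6g_3$.

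At $\mathbf p_0$ we have $\Delta=1$ and $\wp'(z)=0$, so $z$ is a half-period. As $n$ is odd, $nz\equiv z$ modulo $\Lambda$. Thus $\mathbf p_0\in U_n$ and $X=Y=0$. The relation $\zeta(u+2z)=\zeta(u)+2\zeta(z)$ gives $H=0$. The matrix $A(\mathbf p_0)$ is antidiagonal with entries $-\frac13,-\frac12,4$, so its determinant is $-\frac23$. ∎

**Proof of Lemma 3.** For $\operatorname{Re}\omega>0$, let $\Lambda_\omega=\pi i\mathbb Z+\omega\mathbb Z$. The classical expansion of its zeta function is $\zeta(z)=\eta z+\beta(z)$, where
$$\beta(z)=\coth z+\sum_{j\ge1}\big(\coth(z+j\omega)+\coth(z-j\omega)\big),\qquad \eta=-\tfrac13+2\sum_{j\ge1}\sinh^{-2}(j\omega).$$
Telescoping gives $\beta(z+\omega)=\beta(z)+2$.

Let $\operatorname{Re}\omega\to\infty$. Then $g_2(\Lambda_\omega)\to\frac43$ and $g_3(\Lambda_\omega)\to-\frac8{27}$. On the strip $|\operatorname{Re}z|\le\frac12\operatorname{Re}\omega$ we have $\operatorname{Re}(j\omega\pm z)\ge(j-\frac12)\operatorname{Re}\omega$. So the series in $\beta$ and its first two derivatives tend to zero uniformly there. Writing $c=\coth z$, we obtain, uniformly on the strip,
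$$\beta(z)=c+o(1),\qquad \wp(z)=c^2-\tfrac23+o(1),\qquad \wp'(z)=2c(1-c^2)+o(1). \tag{7}$$
If $nz=z^*+l\omega$ with $l\in\mathbb Z$, then
$$X=\wp(z^*),\qquad H=2l+\beta(z^*)-n\beta(z). \tag{8}$$

(a) Along the sequence, $g_2\to\frac43$ and $g_3\to-\frac8{27}$. Hence $\Delta\to0$ and the $j$-invariant tends to infinity. Write the lattice as $\lambda^{-1}\Lambda_\omega$, with $i\omega/\pi$ in the standard fundamental domain. Then $\operatorname{Re}\omega\to\infty$.

Comparing invariants gives $\lambda^4\to1$ and $\lambda^6\to1$, so $\lambda^2\to1$. The sign of $\lambda$ is free, so we may assume $\lambda\to1$. Rescaling the lattice to $\Lambda_\omega$ multiplies each of $x,y,g,X,H$ by a fixed power of $\lambda$. We may therefore assume $\lambda=1$.

Choose $z$ in the strip, and write $nz=z^*+l\omega$ with $z^*$ in the strip. Then $|l|\le(n+1)/2$. By (7) and (8), $x\to\frac13$ gives $\coth^2z\to1$, and $X\to-\frac23$ gives $\coth z^*\to0$. Pass to a subsequence on which $l$ is constant and $\coth z$ tends to $1$ or to $-1$. By (7) and (8), $H$ tends to $2l-n$ or to $2l+n$. Both are odd.

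(b) If $h<0$, write $h=2l-n$ with $1\le l\le(n-1)/2$. Let $\omega\to+\infty$ through the reals, and put $z=(\pi i/2+l\omega)/n$. Then $nz\notin\Lambda_\omega$, so the corresponding point lies in $U_n$. The point $z$ is in the strip and $\coth z\to1$. Also $z^*=\pi i/2$, so $\coth z^*=0$. By (7) and (8), $T\to0$ and $H\to h$. Replacing $z$ by $-z$ gives the positive values of $h$. ∎

## Appendix B. Proof of Proposition 2

The proof combines coding by residues, as in Davis, Putnam and Robinson [4], with coding by digits, as in Jones and Matiyasevich [11]. Notation is local to this appendix.

We reduce from the following NEXP-complete tiling problem [20, Chapter 20]. The input consists of a set of tiles, horizontal and vertical compatibility relations, a corner tile $\tau_0$, and an integer $S$ in binary. The question is whether the $S\times S$ square has a compatible tiling with $\tau_0$ at $(0,0)$.

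Call an integer *short* if its bit length is at most $2^{\mathrm{poly}}$, for a fixed polynomial in the input length. Besides polynomial equations, we use:

- inequalities, expressed by sums of four squares;
- congruences and division with remainder, expressed by quotients;
- coprimality, expressed by Bézout's identity;
- powers with a given exponent of polynomial bit length, expressed by repeated squaring.

Polynomially many such conditions translate into a simple system of polynomial size. If the values involved are short, so are the auxiliary unknowns. It therefore suffices to give conditions that have short solutions when a tiling exists, and no solutions otherwise. We can then take for $s$ a fixed polynomial in the input length.

**Constants.** Let $L=2^l$ be the least power of two that is at least $(S+1)^2$ and exceeds a suitable absolute constant. Put $K=L^2$. By the prime number theorem, $(K/2,K]$ contains at least $L$ primes. Let $B$ be one more than the maximum of $2K$ and the number of tiles. Put
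$$h=K+BL,\qquad E=2h^2 .$$
These numbers have polynomial bit length, and $2^h>KB^L$.

The prime factors of $\Pi=\prod_{j=1}^{2l-1}\binom{2^j}{2^{j-1}}$ are exactly the primes up to $K/2$. The $j$-th factor is the digit at position $2^{j-1}$ of $(1+2^K)^{2^j}$ in base $2^K$. So our conditions can define $\Pi$.

**Sums of powers.** Let $\mathrm{Sum}(Z)$ be the following conditions on unknowns $M$, $C$, $I_0,\dots,I_{2l-1}$ and $J_0,\dots,J_{l-1}$. They use the abbreviations
$$Q=M^E,\qquad P=1+\sum_j2^jI_j,\qquad W=\prod_j\big(1+(B^{2^j}-1)J_j\big).$$

1. $M\ge1$, $\gcd(M,\Pi)=1$ and $M\mid P$.
2. $I_j^2\equiv I_j$ and $J_j^2\equiv J_j\pmod{Q^2}$ for all $j$.
3. $0\le C<Q$ and $2^hP^EC\equiv QW(P^{2h}-1)^h\pmod{Q^2}$.
4. $0\le ZQ-2^hC<Q$, that is, $Z=\lceil2^hC/Q\rceil$.

*Claim.* If $\mathrm{Sum}(Z)$ is solvable, then $Z$ is a sum of at most $K$ terms from $\{1,B,\dots,B^{L-1}\}$, with repetitions allowed. For every sum $Z$ of at most $L$ such terms, $\mathrm{Sum}(Z)$ has a short solution.

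Assume conditions 1 and 2. Let $p$ be a prime factor of $M$, and let $a=v_p(Q)\ge E$, where $v_p$ is the $p$-adic valuation. Modulo $p^{2a}$, each $I_j$ and $J_j$ is 0 or 1. So $W\equiv B^{\iota_p}$ for some $0\le\iota_p<L$, and $P$ is congruent to a multiple of $p$ in $[1,K]$. Since $p>K/2$, this gives $p\le K$ and $P\equiv p\pmod{p^{2a}}$.

Put
$$\rho_p=B^{\iota_p}\Big(\frac{1-p^{-2h}}2\Big)^h,\qquad \rho=\sum_{p\mid M}\rho_p,\qquad Z^*=\sum_{p\mid M}B^{\iota_p}.$$
As $p$ is odd, $\rho_p\in p^{-E}\mathbb Z$. From $Z^*<2^h$ we get $0\le\rho<1$ and
$$0\le Z^*-2^h\rho\le Z^*h\,2^{-2h}<1 .$$
Hence $\lceil2^h\rho\rceil=Z^*$.

Modulo $p^{2a}$, the congruence in condition 3 says that $2^hp^EQ\,(C/Q-\rho_p)\equiv0$. Equivalently,
$$v_p(C/Q-\rho_p)\ge a-E. \tag{9}$$
If this holds for every $p\mid M$, then no prime divides the denominator of $C/Q-\rho$. Both terms lie in $[0,1)$, so $C/Q=\rho$. Condition 4 then gives $Z=Z^*$, which proves the first part of the claim.

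For the second part, assign a distinct prime $p\in(K/2,K]$ to each term of the sum, and call its exponent $\iota_p$. Let $M$ be the product of these primes. By the Chinese remainder theorem, choose $I_j,J_j\in[0,Q^2)$ whose residues modulo $p^{2E}$ are the binary digits of $p-1$ and of $\iota_p$, respectively. Take $C=Q\rho$, which is an integer. Now $a=E$, so (9) holds, and all four conditions are met. All values are short, and the claim is proved.

**Boolean vectors.** Call $Z$ *Boolean* if $Z=\sum_{i<L}z_iB^i$ with all $z_i\in\{0,1\}$. This is expressed by
$$\mathrm{Sum}(Z),\qquad\mathrm{Sum}(Z'),\qquad (B-1)(Z+Z')=B^L-1 .$$
Indeed, at most $2K<B$ powers of $B$ are added, so there are no carries, and each power occurs exactly once. Conversely, a Boolean $Z$ and its complement $Z'$ each have at most $L$ terms.

**Tilings.** Give cell $(i,j)$, for $0\le i,j<S$, the digit position $i+(S+1)j$. Take a Boolean unknown $Z_\tau$ for each tile $\tau$, and require
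$$\sum_\tau Z_\tau=\frac{B^S-1}{B-1}\cdot\frac{B^{S(S+1)}-1}{B^{S+1}-1},\qquad Z_{\tau_0}\equiv1\pmod B .$$
There are again no carries. So each cell holds exactly one tile, the other positions hold none, and the corner holds $\tau_0$.

For each horizontally incompatible pair $(\tau,\tau')$, require $BZ_\tau+Z_{\tau'}$ to be Boolean. For each vertically incompatible pair, require $B^{S+1}Z_\tau+Z_{\tau'}$ to be Boolean. The shifted vectors have fewer than $L$ digits, and the empty position after each row prevents wraparound. These conditions therefore say exactly that no incompatible pair is adjacent. The resulting system has short solutions if a tiling exists, and no solutions otherwise. ∎
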